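# A SHORT PROOF OF ORACLE EFFICIENCY FOR SPLINE-KERNEL VARIANCE FUNCTION ESTIMATION WITH MISSING COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai and Wang (2023) introduced a weighted spline-kernel estimator of the variance function for covariates missing at random. Their central theorem says that it is uniformly within $O_p(n^{-1/2})$ of the oracle estimator. We give a short, self-contained proof that treats the Nadaraya–Watson and local linear versions together and uses only four moments of the error. Under their assumptions, the bound holds on every compact interval on which the design density is positive. This includes the whole support when the density is positive at both endpoints, and an example shows that this proviso cannot be dropped. We also derive their simultaneous confidence band directly, under added smoothness conditions on the variance function, the kernel, and the asymptotic variance. A second example shows that the band can fail without added smoothness.

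**Key words and phrases:** B-spline regression, marked empirical process, missing at random, oracle efficiency, simultaneous confidence band.

## 1. Introduction

A conditional variance function is commonly estimated by smoothing squared residuals. Whether the preliminary fit of the mean harms such an estimator was examined by Hall and Carroll (1989) and Fan and Yao (1998), among others. A simultaneous confidence band (SCB) requires an answer that is uniform in the covariate. For complete data, such answers were given by Song and Yang (2009), Cai and Yang (2015), and Cai et al. (2019). For covariates missing at random, Cai et al. (2021) constructed an SCB for the mean function, and Cai and Wang (2023), hereafter CW, treated the variance function.

The model of CW is

$$Y=g(X)+\varepsilon,\qquad \mathrm E(\varepsilon|X)=0,\qquad \mathrm E(\varepsilon^2|X)=\sigma^2(X),\tag{1.1}$$

where $X$ has density $f$ on $[a,b]$. The covariate is recorded only when an indicator $\delta$ equals one, and $\Pr(\delta=1|X,Y)=\pi(Y)$. The triples $(X_i,Y_i,\delta_i)$, $1\le i\le n$, are independent and identically distributed (i.i.d.). CW fit $g$ by an inverse probability weighted spline and smooth the squared residuals with a weighted kernel. Their Theorem 2 compares the result with the oracle estimator that knows $g$ and $\pi$. Their SCB follows from this theorem and results quoted from Cai et al. (2021).

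The only earlier proof of Theorem 2 that we know is that of CW. We compare with the argument as laid out in their Section 3, not having seen their online supplement. It introduces a second spline fit and a third variance estimator, splits the spline into projected signal and projected noise, and bounds six remainder terms. The local linear case needs further terms, whose treatment is omitted there.

Our proof has three remainder terms and no auxiliary estimator. The main difficulty is the cross term between the errors and the fitted mean, which depends on those same errors. We bound this term pathwise, by writing its coefficient as an integral of indicators of short intervals. The dependence is then irrelevant, and a fourth-moment calculation suffices. The same calculation controls the spline fit, the kernel design matrices, and the estimated weights. No truncation or exponential inequality is needed.

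The ingredients are classical, and our contribution is their combination. Integration by parts against an empirical process goes back at least to Nadaraya (1965), and its local form to Stute (1982). Sup-norm bounds for least-squares splines are due to Douglas, Dupont and Wahlbin (1975) and de Boor (1976), with statistical versions by Zhou, Shen and Wolfe (1998) and Huang (2003). We prove the version we need by approximating the inverse of a band matrix by polynomials, an idea of Demko, Moss and Smith (1984). The rate $n^{-1/4}$ for a first-step estimator is familiar from semiparametric theory (Newey (1994)). For the SCB, we use the conditional Skorokhod embedding of Bhattacharya (1974). It replaces the truncation and bivariate strong approximation in Cai et al. (2021).

Two statements in CW need correction. Their Theorem 2 is stated on all of $[a,b]$, although $f$ is allowed to vanish at an endpoint, in which case it can fail. Their SCB is stated for a once differentiable $\sigma^2$, for which the bias need not be negligible.

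Section 2 states the results, and Section 3 gives the error decomposition. Section 4 contains the two counterexamples, and Section 5 concludes. The technical proofs are in the Appendix. The entire proof of Theorem 2 consists of Sections 3, A.1, and A.2.

## 2. Main Results

Write $P_n$ for the sample average and $P$ for integration against the law of one observation, with any estimated function held fixed. Functions on $[a,b]$ are evaluated at $X$ inside $P_n$ and $P$. Let $\hat\pi$ be the fitted selection probability function, and put

$$w=\frac{\delta}{\pi(Y)},\qquad \hat w=\frac{\delta}{\hat\pi(Y)},\qquad R=\varepsilon^2,\qquad Z=R-\sigma^2(X).$$

Note that $\mathrm E(w|X,Y)=1$.

Take equally spaced knots $a=\chi_0<\cdots<\chi_{N+1}=b$, with cells $S_j=[\chi_j,\chi_{j+1}]$. A spline of order $p$ is a function in $C^{(p-2)}[a,b]$ that is a polynomial of degree less than $p$ on each cell. Let $\hat g$ be any spline minimizing $P_n\{\hat w(Y-\hat g)^2\}$, and let $\hat R=\{Y-\hat g(X)\}^2$.

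Set $u(z)=1$ for Nadaraya–Watson smoothing and $u(z)=(1,z)^T$ for local linear smoothing. With $K_h(\cdot)=K(\cdot/h)/h$, define

$$u_x(t)=u\Big(\frac{t-x}{h}\Big),\qquad k_x(t)=K_h(t-x)u_x(t),$$

$$\tilde M(x)=P_n(wk_xu_x^T),\qquad \hat M(x)=P_n(\hat wk_xu_x^T).$$

The local least-squares coefficients are

$$\tilde c(x)=\tilde M^{-1}(x)P_n(wk_xR),\qquad \hat c(x)=\hat M^{-1}(x)P_n(\hat wk_x\hat R).\tag{2.1}$$

Their first entries, $\tilde\sigma^2(x)=e_1^T\tilde c(x)$ and $\hat\sigma^2(x)=e_1^T\hat c(x)$, are the oracle estimator and the spline-kernel estimator of CW.

We write $p_n\ll q_n$ if $p_n/q_n\to0$. The assumptions of CW are as follows.

**(A1)** *For some $p\ge2$, $g\in C^{(p)}[a,b]$. The density $f$ belongs to $C^{(1)}[a,b]$ and is positive on $(a,b)$. The joint density of $(X,Z)$ is continuously differentiable in $x$.*

**(A2)** *One has $\sigma^2\in C^{(1)}[a,b]$ and $\inf_x\mathrm E(Z^2|\delta=1,X=x)>0$. For some $\eta>4$, $\mathrm E(|Z|^{2+\eta}|X)$ is bounded.*

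**(A3)** *$K$ is a symmetric density supported on $[-1,1]$ and continuously differentiable there.*

**(A4)** *The function $\pi\ge c_\pi>0$ belongs to a parametric model, with bounded second derivative in $y$ and bounded gradient in the parameter.*

**(A5)** $n^{-1/3}\log n\ll h\ll n^{-1/5}\log^{-1/5}n$.

**(A6)** $\max\{n^{1/(4p)},(h^{-1}\log n)^{1/(2p-2)}\}\ll N\ll\min\{n^{1/2}\log^{-1}n,\ (nh)^{1/3}\log^{-2/3}n\}$.

As in CW, (A4) is understood to include root-$n$ consistency of the fitted parameter, so that $\sup_y|\hat\pi(y)-\pi(y)|=O_p(n^{-1/2})$. Hence

$$\max_i|\hat w_i-w_i|=O_p(n^{-1/2}),\tag{2.2}$$

and $0\le\hat w_i\le2/c_\pi$ for all $i$, with probability tending to one. Because $(nh)^{1/3}\ll n^{4/15}$, Assumptions (A5) and (A6) imply

$$h\to0,\qquad nh^3\to\infty,\qquad n^{1/(4p)}\ll N\ll n^{2/7}.\tag{2.3}$$

To describe the SCB, fix $[a_0,b_0]\subset(a,b)$. Let $\kappa=\Pr(\delta=1)$, $\kappa_n=P_n\delta$, and

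$$\lambda(x)=f(x)\mathrm E(w^2Z^2|X=x),\qquad v(x)=\frac{\lambda(x)\int K^2}{\kappa f^2(x)},\qquad C_K=\frac{\int (K')^2}{\int K^2},$$

$$a_h=\Big\{2\log\frac{b_0-a_0}{h}\Big\}^{1/2},\qquad b_h=a_h+\frac1{2a_h}\log\frac{C_K}{4\pi^2}.$$

In $b_h$, $\pi$ is the numerical constant. The function $v$ is the same as in CW. The next assumption is used for the SCB only.

**(A7)** *One has $\sigma^2\in C^{(2)}[a,b]$ and $K(\pm1)=0$, and $\lambda$ is Lipschitz on compact subintervals of $(a,b)$.*

Example 2 shows that the first condition cannot be omitted. The second ensures that $b_h$ is the correct centering; for the uniform kernel, $b_h$ is not even defined. The third is an integrated counterpart of the smoothness of the joint density in (A1), and we do not claim that it is minimal.

**Theorem 1.** *Under Assumptions* (A1)–(A5) *and* (A7)*, for every real $t$,*

$$\Pr\Big\{a_h\Big[\sup_{x\in[a_0,b_0]}\frac{(nh)^{1/2}|\tilde\sigma^2(x)-\sigma^2(x)|}{\{\kappa_nv(x)\}^{1/2}}-b_h\Big]\le t\Big\}\to\exp(-2e^{-t}).\tag{2.4}$$

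The main result is the following. Its proof uses neither Theorem 1 nor (A7).

**Theorem 2.** *Let Assumptions* (A1)–(A6) *hold, and let $D\subset[a,b]$ be a compact interval on which $f$ is positive. For both the Nadaraya–Watson and the local linear estimators,*

$$\sup_{x\in D}|\hat\sigma^2(x)-\tilde\sigma^2(x)|=O_p(n^{-1/2}).$$

*In particular, this holds for every $D=[a_0,b_0]\subset(a,b)$, and for $D=[a,b]$ if $f(a)f(b)>0$.*

The proof needs less than (A1)–(A6). It uses only $g\in C^{(p)}[a,b]$ with $p\ge2$, continuity of $f$, boundedness of $\mathrm E(\varepsilon^4|X)$, (A3), $\pi\ge c_\pi$, (2.2), and (2.3). By comparison, (A2) requires more than twelve moments of $\varepsilon$.

Finally, with $\hat Z=\hat R-\hat\sigma^2(X)$, CW estimate $v$ by

$$\hat v(x)=\frac{h_0P_n\{\hat w^2\hat Z^2K_{h_0}^2(X-x)\}}{\kappa_n\hat f^2(x)},\qquad \hat f(x)=P_n\{\hat wK_{h_1}(X-x)\}.$$

We allow any sequences $h_0,h_1\in[n^{-1/3},n^{-1/6}]$, which covers the orders that they use.

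**Theorem 3.** *Under Assumptions* (A1)–(A7)*, the limit* (2.4) *holds with $\hat\sigma^2$ in place of $\tilde\sigma^2$, whether or not $v$ is replaced by $\hat v$. Thus, for $\alpha\in(0,1)$ and $q_{1-\alpha}=-\log\{-\frac12\log(1-\alpha)\}$, the band*

$$\hat\sigma^2(x)\pm(nh)^{-1/2}\{\kappa_n\hat v(x)\}^{1/2}(b_h+q_{1-\alpha}/a_h)\tag{2.5}$$

*covers $\sigma^2$ throughout $[a_0,b_0]$ with probability tending to $1-\alpha$.*

## 3. Error Decomposition

Let $\Delta=\hat g-g$, so that $\hat R-R=\Delta^2-2\varepsilon\Delta$. By (2.1),

$$\hat M(\hat c-\tilde c)=P_n\{\hat wk_x(\hat R-u_x^T\tilde c)\},\qquad 0=P_n\{wk_x(R-u_x^T\tilde c)\}.$$

Subtracting the second identity from the first gives

$$\hat\sigma^2(x)-\tilde\sigma^2(x)=e_1^T\hat M^{-1}(x)\{I_1(x)+I_2(x)+I_3(x)\},\tag{3.1}$$

where

$$\begin{aligned}
I_1(x)&=P_n(\hat wk_x\Delta^2),\\
I_2(x)&=-2P_n(\hat w\varepsilon k_x\Delta),\\
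I_3(x)&=P_n\{(\hat w-w)k_x(R-u_x^T\tilde c)\}.
\end{aligned}$$

**Proposition 1.** *Under the conditions of Theorem 2, the following hold uniformly in $x\in D$:*

(a) *$\hat M^{-1}(x)$ and $\tilde M^{-1}(x)$ exist with probability tending to one and are $O_p(1)$;*

(b) *$I_1(x)$ and $I_2(x)$ are $o_p(n^{-1/2})$;*

(c) *$I_3(x)=O_p(n^{-1/2})$.*

Theorem 2 is immediate from (3.1) and Proposition 1. The proposition rests on the two lemmas of Section A.1. The first bounds sums over short intervals, with coefficients that may depend on the data. The second shows that $\Delta=o_p(n^{-1/4})$ and $\Delta'=O_p(1)$ uniformly. Nothing else about the spline is used.

## 4. Two Examples

In both examples, $[a,b]=[0,1]$, $g=0$, $p=2$, $h=n^{-1/4}$, and $N=\lfloor n^{1/5}\rfloor$. We use Nadaraya–Watson smoothing with $K(z)=15(1-z^2)^2/16$. The selection probability is the constant $1/2$, estimated by $\kappa_n$. Let $Z$ be independent of $X$, with a smooth symmetric density supported on $[-1/2,1/2]$. Let $\varepsilon=\pm\{\sigma^2(X)+Z\}^{1/2}$, with an independent fair sign. Assumptions (A1)–(A6) then hold for both choices of $f$ and $\sigma^2$ below.

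**Example 1 (a density vanishing at an endpoint).** Take $f(x)=6x^5$ and $\sigma^2=1$. Let $X'<X''$ be the two smallest observed covariates. Then $n^{1/6}(X',X'')$ converges in law to the first two points of a Poisson process with intensity $3x^5$. Hence $X''-X'>h+2/N$ with probability tending to one.

On this event, some linear B-spline is positive at $X'$ and zero at every other observed covariate. Its normal equation forces the residual at $X'$ to vanish. The kernel window at $X'$ contains no other observed covariate, so

$$\hat\sigma^2(X')=0,\qquad \tilde\sigma^2(X')\ge1/2.$$

Thus (A1)–(A6) alone do not give the bound on all of $[a,b]$, even at the points where both estimators are defined.

**Example 2 (a once differentiable variance function).** Take $f=1$ and $\sigma^2(x)=1+|x-1/2|^{5/4}$. Only the first condition of (A7) fails. Chebyshev's inequality and Theorem 2 give

$$\hat\sigma^2(1/2)-\sigma^2(1/2)=n^{-5/16}\int|z|^{5/4}K(z)\,dz+O_p(n^{-3/8}).$$

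By Lemma 2, the residuals near $1/2$ are uniformly $O_p(1)$, so $\hat v(1/2)=O_p(1)$. The half-width of (2.5) at $1/2$ is therefore $O_p(n^{-3/8}\log^{1/2}n)$. This is of smaller order than the bias, and the coverage probability tends to zero.

## 5. Conclusion

On compact intervals where the design density is positive, oracle efficiency follows from one identity, one moment bound, and a crude rate for the spline fit. Estimating the mean contributes $o_p(n^{-1/2})$, and estimating the weights contributes $O_p(n^{-1/2})$. The proof of Theorem 2 also applies to any other first-step estimator whose error near $D$ is uniformly $O_p(n^{-1/4})$, with Lipschitz constant $O_p(1)$. The argument uses the ordering of the real line, and we have not considered multivariate covariates.

## Appendix: Technical Proofs

Below, $c$ and $C$ are positive constants that may change from line to line, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_H$ is the essential supremum norm on $H$. We work on the event that $0\le\hat w_i\le2/c_\pi$ for all $i$ and no $X_i$ is a knot.

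### A.1. Two lemmas

**Lemma 1.** *Let $q\in\{2,4\}$, and let $(X_i,V_i)$ be i.i.d., with $f$ and $\mathrm E(V^q|X)$ bounded. Let $n^{-1/2}\le\ell=O(1)$. Then*

$$|(P_n-P)(V\varphi1_H)|\le O_p(n^{-1/2}\ell^{1/2-1/q})\,(\|\varphi\|_H+\ell\|\varphi'\|_H),\tag{A.1}$$

$$P_n(|V|1_H)\le O_p(\ell),\tag{A.2}$$

*for all closed intervals $H\subset[a,b]$ of length at most $\ell$ and all Lipschitz functions $\varphi$ on $H$. The $O_p$ factors do not depend on $H$ or $\varphi$, so both may depend on the data.*

**Proof.** Let $\omega=\sup_H|(P_n-P)(V1_H)|$. For $H=[s,t]$,

$$\varphi1_H=\varphi(s)1_H+\int_s^t\varphi'(z)1_{[z,t]}\,dz.$$

The left side of (A.1) is therefore at most $\omega(\|\varphi\|_H+\ell\|\varphi'\|_H)$, and it remains to bound $\omega$.

Choose $O(1/\ell)$ intervals $F=[z,z+2\ell]$ such that every $H$ lies in one of them. Then $\omega\le2\max_F\omega_F$, where $\omega_F=\sup_{t\in F}|(P_n-P)(V1_{[z,t]})|$. With independent fair signs $s_i$,

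$$\begin{aligned}
\mathrm E\omega_F^q&\le\frac{2^q}{n^q}\mathrm E\sup_{t\in F}\Big|\sum_is_iV_i1_{[z,t]}(X_i)\Big|^q
\le\frac{2^{q+1}}{n^q}\mathrm E\Big|\sum_is_iV_i1_F(X_i)\Big|^q\\
&\le\frac C{n^q}\mathrm E\Big\{\sum_iV_i^21_F(X_i)\Big\}^{q/2}\le C(\ell/n)^{q/2}.
\end{aligned}$$

The first step is symmetrization. The second is Lévy's inequality for partial sums of independent symmetric variables, applied given the data, in the order of the $X_i$. For these two inequalities, see van der Vaart and Wellner (1996, Lemma 2.3.1 and Proposition A.1.2). The third step averages over the signs. The last expectation is $O(n\ell)$ for $q=2$ and $O(n\ell+n^2\ell^2)$ for $q=4$.

Summing over $F$ gives $\mathrm E\omega^q\le C\ell^{-1}(\ell/n)^{q/2}$, which proves (A.1). Applying (A.1) to $|V|$, with $q=2$ and $\varphi=1$, gives $P_n(|V|1_H)\le C\ell+O_p(n^{-1/2})$, and hence (A.2). ∎

For $V=1$ or $V=\varepsilon$, apply (A.1) to $wV$ with $q=4$. By (2.2) and (A.2), replacing $w$ by $\hat w$ changes the sample average by at most $O_p(n^{-1/2}\ell)\|\varphi\|_H$. Thus, with either $\hat w$ or $w$,

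$$|P_n(\hat wV\varphi1_H)-P(V\varphi1_H)|\le O_p(n^{-1/2}\ell^{1/4})(\|\varphi\|_H+\ell\|\varphi'\|_H).\tag{A.3}$$

When $V=\varepsilon$, the centering $P(V\varphi1_H)$ is zero.

We need three textbook facts about the B-spline basis $B=(B_{1-p},\ldots,B_N)^T$; see de Boor (2001, Chapters IX and XII).

- The $B_J$ are nonnegative and sum to one.
- Only $B_{j-p+1},\ldots,B_j$ are nonzero on $S_j$, and they form a basis of the polynomials of degree less than $p$ there. We call their indices *active* on $S_j$.
- For $g\in C^{(p)}[a,b]$, some spline $g_N$ satisfies $\|g-g_N\|_{[a,b]}\le CN^{-p}$.

Because the knots are equally spaced, only finitely many local bases occur when the cells are rescaled to $[0,1]$. Equivalence of norms in finite dimensions therefore gives, for polynomials $Q$ of degree less than $p$ and vectors $\psi$,

$$\|Q'\|_{S_j}\le CN\|Q\|_{S_j},\qquad N\int_{S_j}(\psi^TB)^2\ge c\sum_{J=j-p+1}^j\psi_J^2.\tag{A.4}$$

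**Lemma 2.** *Under the conditions of Theorem 2, $\|\Delta\|_D=o_p(n^{-1/4})$ and $\|\Delta'\|_D=O_p(1)$.*

**Proof.** Put $r_n=N^{-p}+n^{-1/2}N^{3/4}$. By (2.3) and $p\ge2$, we have $r_n\ll n^{-1/4}$ and $Nr_n\to0$. Write $\hat g-g_N=\theta^TB$. The normal equations are $G\theta=\beta$, where

$$G=NP_n(\hat wBB^T),\qquad \beta=NP_n\{\hat w(\varepsilon+g-g_N)B\}.$$

Each $B_J$ has support of length $O(1/N)$ and Lipschitz constant $O(N)$. Hence (A.2) and (A.3) give, uniformly in the indices,

$$\beta_J=O_p(r_n),\qquad NP_n(\hat wB_JB_L1_{S_j})=N\int_{S_j}B_JB_Lf+o_p(1).$$

Fix a neighborhood of $D$ in $[a,b]$ on which $f$ is bounded away from zero. Let $\mathcal J$ be the set of indices active on some cell contained in it. Summing over cells and using (A.4), we find constants $0<c_0<C_0$ such that, with probability tending to one,

$$c_0\sum_{J\in\mathcal J}\psi_J^2\le\psi^TG\psi\le C_0|\psi|^2\quad\text{for all }\psi.\tag{A.5}$$

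The symmetric matrix $A=\mathbf I-G/C_0$ then has eigenvalues in $[0,1]$. For $\psi$ supported in $\mathcal J$,

$$|A\psi|^2\le\psi^TA\psi\le\rho^2|\psi|^2,\qquad \rho=(1-c_0/C_0)^{1/2}<1.$$

Let $J$ be active on a cell meeting $D$, and let $\psi^{(k)}$ be column $J$ of $A^k$. Since $A$ is banded, $\psi^{(k)}$ is supported on the indices within $kp$ of $J$. These lie in $\mathcal J$ for $k\le m=\lfloor cN\rfloor$, if $c$ is small and $n$ is large. By induction, $|\psi^{(k)}|\le\rho^k$ for $k\le m$. Iterating $\theta=A\theta+\beta/C_0$ gives $\theta=C_0^{-1}\sum_{k<m}A^k\beta+A^m\theta$. By the Cauchy–Schwarz inequality,

$$|\theta_J|\le C_0^{-1}\max_L|\beta_L|\sum_{k\ge0}(2kp+1)^{1/2}\rho^k+\rho^m\Big(\sum_{L\in\mathcal J}\theta_L^2\Big)^{1/2}.$$

The first term is $O_p(r_n)$. Since $\hat g-g_N$ is a weighted least-squares projection of $Y-g_N$,

$$\theta^TG\theta\le NP_n\{\hat w(Y-g_N)^2\}=O_p(N).$$

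By (A.5), the second term is thus $O_p(\rho^mN^{1/2})=O_p(N^{-p})$.

It follows that $\Delta=O_p(r_n)$ uniformly on the cells meeting $D$. On these cells, (A.4) with $Q=\hat g-g(\chi_j)$ gives $\hat g'=O_p(Nr_n+1)=O_p(1)$ uniformly. ∎

### A.2. Proof of Proposition 1

Take $H=[x-h,x+h]\cap[a,b]$ and $\ell=2h$. On $H$, the entries of $k_x$ and $k_xu_x^T$ are $O(h^{-1})$, with derivatives $O(h^{-2})$. For large $n$, all these windows lie in one compact interval on which $f>0$, and we apply Lemma 2 to that interval. All bounds below are uniform in $x\in D$.

(a) Set $f=0$ outside $[a,b]$. By (A.3) with $V=1$, both $\hat M(x)$ and $\tilde M(x)$ equal

$$\int K(z)u(z)u(z)^Tf(x+hz)\,dz+O_p(n^{-1/2}h^{-3/4}).\tag{A.6}$$

We have $f(x+hz)\ge c$ throughout at least one of $-1\le z\le0$ and $0\le z\le1$. The density $K$ has mass $1/2$ on each of these intervals. Hence the smallest eigenvalue of the integral is bounded away from zero, while the remainder is $o_p(1)$.

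(b) By (A.2) and Lemma 2,

$$|I_1(x)|\le Ch^{-1}\|\Delta\|_H^2P_n1_H=o_p(n^{-1/2}).$$

Apply (A.3) with $V=\varepsilon$ and $\varphi$ an entry of $k_x\Delta$. Lemma 2 and (2.3) give

$$\begin{aligned}
|I_2(x)|&\le O_p(n^{-1/2}h^{1/4})(h^{-1}\|\Delta\|_H+\|\Delta'\|_H)\\
&=n^{-1/2}O_p\{(nh^3)^{-1/4}+h^{1/4}\}=o_p(n^{-1/2}).
\end{aligned}$$

(c) By (A.2) with $V=1+R$ and $q=2$, we have $P_n\{|k_x|(1+R)\}=O_p(1)$. Part (a) then gives $\tilde c(x)=O_p(1)$, and (2.2) gives $I_3(x)=O_p(n^{-1/2})$. ∎

This completes the proof of Theorem 2.

### A.3. Proofs of Theorems 1 and 3

We use two classical results.

*Skorokhod embedding* (Billingsley (1995, Section 37)). A centered variable $\xi$ with finite fourth moment has the law of $W(T)$, where $W$ is Brownian motion and $T$ is a stopping time with $\mathrm ET=\mathrm E\xi^2$ and $\mathrm ET^2\le4\mathrm E\xi^4$.

*Gaussian extremes* (Bickel and Rosenblatt (1973); Leadbetter, Lindgren and Rootzén (1983, Chapters 8 and 11)). Let $\zeta$ be a continuous, centered, stationary Gaussian process. Suppose its covariance has compact support and equals $1-C_Ks^2/2+o(s^2)$ as $s\to0$. Then, as $h\to0$,

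$$\Pr\Big\{a_h\Big(\sup_{0\le s\le(b_0-a_0)/h}|\zeta(s)|-b_h\Big)\le t\Big\}\to\exp(-2e^{-t}).\tag{A.7}$$

Fix $D_1=[a_1,b_1]\subset(a,b)$ containing $[a_0,b_0]$ in its interior. Since $w^2\ge\delta$, Assumptions (A1), (A2), and (A4) bound $\lambda$ away from zero and infinity on $D_1$. Bounds involving $x$ are uniform over $[a_0,b_0]$.

**Proof of Theorem 1.** We first linearize. By (2.1),

$$\tilde\sigma^2(x)-\sigma^2(x)=e_1^T\tilde M^{-1}(x)P_n[wk_x\{Z+\sigma^2(X)-\sigma^2(x)\}].$$

Let $\gamma_n=h+n^{-1/2}h^{-3/4}$. By (A.6) and the symmetry of $K$, we have $e_1^T\tilde M^{-1}(x)=e_1^T/f(x)+O_p(\gamma_n)$. Lemma 1 gives $P_n(wk_xZ)=O_p(\gamma_n)$ and

$$P_n[wk_x\{\sigma^2(X)-\sigma^2(x)\}]=P[k_x\{\sigma^2(X)-\sigma^2(x)\}]+O_p(n^{-1/2}).$$

The expectation on the right is $O(h)$. Its first entry is $O(h^2)$, by Taylor's theorem and symmetry. Since $\gamma_n^2=O(h^2+n^{-1/2})$,

$$\tilde\sigma^2(x)-\sigma^2(x)=f^{-1}(x)P_n\{wZK_h(X-x)\}+O_p(h^2+n^{-1/2}).$$

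Put $\xi=wZ\lambda^{-1/2}(X)$ for $X\in D_1$, and $\xi=0$ otherwise. Apply (A.1) with $V=\xi$ and $\varphi(t)=K_h(t-x)\{\lambda^{1/2}(t)-\lambda^{1/2}(x)\}$, for which $\|\varphi\|_H+h\|\varphi'\|_H=O(1)$. This yields

$$\tilde\sigma^2(x)-\sigma^2(x)=\frac{\lambda^{1/2}(x)}{f(x)}P_n\{\xi K_h(X-x)\}+O_p(h^2+n^{-1/2}).\tag{A.8}$$

Next, consider $\Xi_n(t)=n^{1/2}P_n(\xi1_{[a_1,t]})$ for $t\in D_1$. Given $X\in D_1$, the variable $\xi$ has mean zero, variance $1/f(X)$, and bounded fourth moment. Take a Brownian motion $W$ independent of the $X_i$. Given the $X_i$, embed the conditional laws of the $\xi_i$ in $W$ successively, in increasing order of $X_i$. Let $T_i$ be the time used for observation $i$. By the strong Markov property, the resulting triples $(X_i,\xi_i,T_i)$ are i.i.d. Without changing the law of $\Xi_n$, we may therefore assume

$$\Xi_n(t)=W_n\{P_n(T1_{[a_1,t]})\},\qquad W_n(s)=n^{-1/2}W(ns).$$

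Here $P(T1_{[a_1,t]})=t-a_1$. Lemma 1, with $q=2$ and $\ell=b-a$, shows that the argument of $W_n$ is $t-a_1+O_p(n^{-1/2})$ uniformly. Brownian paths are locally Hölder continuous of order $2/5$, so

$$\sup_{t\in D_1}|\Xi_n(t)-W_n(t-a_1)|=O_p(n^{-1/5}).$$

Integration by parts, with $K(\pm1)=0$, now gives

$$\begin{aligned}
(nh)^{1/2}P_n\{\xi K_h(X-x)\}&=-h^{-1/2}\int K'(z)\Xi_n(x+hz)\,dz\\
&=h^{-1/2}\int K\Big(\frac{t-x}h\Big)dW_n(t-a_1)+O_p(h^{-1/2}n^{-1/5}).
\end{aligned}$$

As a process in $x$, the leading term has the law of $(\int K^2)^{1/2}\zeta(x/h)$. Here $\zeta$ is stationary Gaussian, with compactly supported covariance

$$1-\frac{\int\{K(z+s)-K(z)\}^2dz}{2\int K^2}=1-\frac{C_Ks^2}2+o(s^2).$$

By (A5), both $(nh)^{1/2}(h^2+n^{-1/2})$ and $h^{-1/2}n^{-1/5}$ are $o(1/a_h)$. Also, $\kappa_n/\kappa=1+O_p(n^{-1/2})$. Hence (2.4) follows from (A.7) and (A.8). ∎

**Proof of Theorem 3.** By Theorem 2, replacing $\tilde\sigma^2$ with $\hat\sigma^2$ changes the statistic in (2.4) by $O_p(a_hh^{1/2})=o_p(1)$. This proves the assertion with $v$.

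Applied to $D_1$, that assertion gives $\|\hat\sigma^2-\sigma^2\|_{D_1}=o_p(n^{-1/4})$. Together with Lemma 2, this yields $|\hat Z_i-Z_i|\le o_p(n^{-1/4})(1+|\varepsilon_i|)$ uniformly over $X_i\in D_1$. Using (2.2) and $\varepsilon^2\le C+|Z|$, we obtain

$$|\hat w_i^2\hat Z_i^2-w_i^2Z_i^2|\le o_p(n^{-1/4})(1+Z_i^2).$$

Apply (A.2) to $1+Z^2$ and (A.1) to $w^2Z^2$, both with $q=2$. Then

$$h_0P_n\{\hat w^2\hat Z^2K_{h_0}^2(X-x)\}=\lambda(x)\int K^2+O_p(n^{-1/4}+n^{-1/2}h_0^{-1}+h_0).$$

Moreover, (A.3) gives $\hat f(x)=f(x)+O_p(n^{-1/2}h_1^{-3/4}+h_1)$. Hence $\hat v/v=1+O_p(n^{-1/6})$ uniformly. Replacing $v$ with $\hat v$ therefore changes the statistic by $O_p(a_h^2n^{-1/6})=o_p(1)$. Taking $t=q_{1-\alpha}$ gives the coverage of (2.5). ∎

## References

Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. *The Annals of Statistics* **2**, 1034–1039.

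Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *The Annals of Statistics* **1**, 1071–1095.

Billingsley, P. (1995). *Probability and Measure*. 3rd Edition. Wiley, New York.

Cai, L., Gu, L., Wang, Q. and Wang, S. (2021). Simultaneous confidence bands for nonparametric regression with missing covariate data. *Annals of the Institute of Statistical Mathematics* **73**, 1249–1279. Preprint version: arXiv:2003.00117.

Cai, L., Liu, R., Wang, S. and Yang, L. (2019). Simultaneous confidence bands for mean and variance functions based on deterministic design. *Statistica Sinica* **29**, 505–525.

Cai, L. and Wang, S. (2023). Oracle-efficient global inference for variance function in nonparametric regression with missing covariates. *Statistica Sinica* **33**, 281–302.

Cai, L. and Yang, L. (2015). A smooth simultaneous confidence band for conditional variance function. *TEST* **24**, 632–655.

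de Boor, C. (1976). A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. *Mathematics of Computation* **30**, 765–771.

de Boor, C. (2001). *A Practical Guide to Splines*. Springer, New York.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* **43**, 491–499.

Douglas, J., Dupont, T. and Wahlbin, L. (1975). Optimal $L_\infty$ error estimates for Galerkin approximations to solutions of two-point boundary value problems. *Mathematics of Computation* **29**, 475–483.

Fan, J. and Yao, Q. (1998). Efficient estimation of conditional variance functions in stochastic regression. *Biometrika* **85**, 645–660.

Hall, P. and Carroll, R. J. (1989). Variance function estimation in regression: The effect of estimating the mean. *Journal of the Royal Statistical Society Series B* **51**, 3–14.

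Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *The Annals of Statistics* **31**, 1600–1635.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer, New York.

Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory of Probability and Its Applications* **10**, 186–190.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* **62**, 1349–1382.

Song, Q. and Yang, L. (2009). Spline confidence bands for variance functions. *Journal of Nonparametric Statistics* **21**, 589–609.

Stute, W. (1982). The oscillation behavior of empirical processes. *The Annals of Probability* **10**, 86–107.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Zhou, S., Shen, X. and Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. *The Annals of Statistics* **26**, 1760–1782.
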